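\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle#1\rangle}

\title{What remains of Ville's inequality\\in conformal e-testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The running product $S_n$ of conformal e-values need not be a martingale,
  and under exchangeability it may reach any given level with probability close to one.
  We ask how fast the level has to rise in order to be safe,
  and the answer is that it has to rise linearly.
  For each $\kappa\in(0,1)$, $\kappa(S_n/n)^{1-\kappa}$ is an e-process,
  and the coefficient $\kappa$ is optimal.
  The worst-case probability that $S_n$ ever reaches $cn$ is asymptotic to $(\ln c)/c$.
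  Almost surely $S_n=o(n)$, and no better rate holds.
  For normalized likelihood ratios, however, a constant level is enough:
  if the ratios lie in $[a,b]$, Ville's inequality holds up to the factor $\e b/a$.
\end{abstract}

\section{Introduction}

Exchangeability can be tested online
by multiplying the conformal e-values of successive observations.
This method, conformal e-testing,
is due to Vovk, Nouretdinov, and Gammerman \cite{VNG},
who call the product $S_n$ a conformal e-pseudomartingale.
They show that under exchangeability $\E S_n\le1$ for each fixed $n$ \cite[Proposition~3]{VNG}.
They also show that Ville's inequality $\P(\sup_nS_n\ge c)\le1/c$ fails:
for every $c$, a suitable e-predictor and a suitable distribution
bring this probability arbitrarily close to 1 \cite[Proposition~2]{VNG}.

This leaves open what somebody watching $S_n$ is entitled to conclude.
For which boundaries $a_n$ is the event $S_n\ge a_n$ unlikely ever to happen?
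The only general answer that we know of is the union bound,
which requires $\sum_n1/a_n<\infty$ and so does not even cover $a_n=cn\ln n$.
For an arbitrary sequence of e-variables nothing more can be said.

The standard tools do not go further.
The product is a supermartingale when each conformal e-value uses a fresh batch of data \cite{GBJ},
but here every observation is reused at all later steps.
The maximal inequalities for the exchangeable filtration used in \cite{MR}
concern statistics that ignore the order of the observations, which $S_n$ does not.
Time reversal controls the long-run frequency of CUSUM alarms \cite[Sect.~5]{VNG},
but not the probability of ever rejecting.
Partial results on the validity of conformal e-testing
are requested in \cite[Sect.~7]{VNG2}.

We will see that the critical boundaries are linear,
although $\sum_n1/n$ diverges.
After the definitions in Sect.~\ref{sec:def},
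Sect.~\ref{sec:validity} gives our main results:
an optional stopping inequality, a maximal inequality, and a strong law for $S_n/n$.
They hold for every conformal e-predictor.
Section~\ref{sec:optimality} shows that all three are optimal,
the second asymptotically.
Section~\ref{sec:LR} treats the particular e-predictor used in the experiments of \cite{VNG,VNG2}.
For bounded likelihood ratios it obeys Ville's inequality up to a constant factor,
and boundedness alone does not account for this.
Some open questions are collected in Sect.~\ref{sec:conclusion}.

\section{Conformal e-pseudomartingales}
\label{sec:def}

The observations $Z_1,Z_2,\dots$ form an infinite exchangeable sequence
with values in a standard Borel space $\mathbf{Z}$.
By de Finetti's theorem, we may take them to be IID when proving upper bounds.

A random variable is \emph{$n$-symmetric}
if it is a symmetric measurable function of $Z_1,\dots,Z_n$.
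If $X$ is a nonnegative measurable function of $Z_1,\dots,Z_n$,
we write $\av{X}_n$ for its average over the $n!$ orderings of the arguments.
Then $\av{X}_n$ is $n$-symmetric, $\E\av{X}_n=\E X$,
and $n$-symmetric factors can be taken out of $\av{\cdot}_n$.

\emph{Conformal e-variables} are nonnegative random variables $E_n=f(Z_1,\dots,Z_n)$, $n\ge1$,
such that $E_n$ is symmetric in $Z_1,\dots,Z_{n-1}$ and
\[
  \av{E_n}_n\le1;
\]
in particular, $E_n\le n$.
The measurable function $f$ is a \emph{conformal e-predictor}.
(This is equivalent to the definition in \cite[Sect.~2]{VNG}:
the nonconformity e-score of $Z_i$ is the value of $f$ when $Z_i$ is put last.)
The corresponding \emph{conformal e-pseudomartingale} is
$S_n:=E_1\cdots E_n$, with $S_0:=1$.

Averaging first over the orderings of $Z_1,\dots,Z_{n-1}$ gives
\begin{equation}\label{eq:tower}
  \av{E_nX}_n=\bigl\langle E_n\av{X}_{n-1}\bigr\rangle_n
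\end{equation}
for any nonnegative function $X$ of $Z_1,\dots,Z_{n-1}$.
By induction, as in the proof of \cite[Proposition~3]{VNG},
\begin{equation}\label{eq:batch}
  \av{S_n}_n\le1.
\end{equation}

Stopping times $\tau$ refer to the filtration generated by the observations
and take values in $\{1,2,\dots,\infty\}$;
a process is given the value 0 at time $\infty$.
A nonnegative adapted process is an \emph{e-process} \cite{RGVS}
if its expectation at each stopping time is at most 1
under each exchangeable distribution.

\section{Linear boundaries: validity}
\label{sec:validity}

The functions $p\mapsto\kappa p^{\kappa-1}$, $\kappa\in(0,1)$,
are the standard calibrators, which turn p-values into e-values \cite{VW}.
Our first result says that they may be applied to $n/S_n$
as if it were an anytime-valid p-value.

\begin{proposition}\label{prop:stopping}
  For any conformal e-pseudomartingale $S$, any $\kappa\in(0,1)$,
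  and any stopping time $\tau$,
  \begin{equation}\label{eq:stopping}
    \E\left(\left(\frac{S_\tau}{\tau}\right)^{1-\kappa}\right)\le\frac1\kappa.
  \end{equation}
  In other words, $\kappa(S_n/n)^{1-\kappa}$ is an e-process.
\end{proposition}

The idea of the proof is that the best stopping rule
looks only at the multiset of the observations.
If it stops at step $n$ on a symmetric event $A_n$,
then by \eqref{eq:batch} this step contributes at most $\P(A_n)/n$ to the expectation of $S_\tau/\tau$.
The same quantity $\P(A_n)/n$ bounds from below, cumulatively,
the rate at which the rule uses up its chance of continuing.
This is the content of the following lemma.

\begin{lemma}\label{lem:SA}
  Suppose the observations are IID and each $G_n\in[0,1]$ is $n$-symmetric.
  Then, for any $N$,
  \[
    \E\prod_{n=1}^N(1-G_n)\le\exp\left(-\sum_{n=1}^N\frac{\E G_n}{n}\right).
  \]
\end{lemma}

For $G_n=1_{\{Z_1+\dots+Z_n>0\}}$ and $N=\infty$ there is equality,
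by a classical formula of Sparre Andersen and Spitzer \cite{SA,Spitzer}.
We use the lemma only as a tool and claim no priority for it;
a proof is included in Appendix~\ref{app:validity}.

\begin{proof}[Proof of Proposition~\ref{prop:stopping}]
  Let the observations be IID and set $\gamma:=1-\kappa$.
  Passing to $\tau\wedge N$ and using monotone convergence, we may assume $\tau\le N$.

  We first apply the usual backward induction of optimal stopping.
  Set $v_N:=N^{-\gamma}$ and, for $n=N-1,\dots,1$,
  \[
    v_n:=\max\left\{n^{-\gamma},\;\E(E_{n+1}^\gamma v_{n+1}\mid Z_1,\dots,Z_n)\right\}.
  \]
  The conditional expectation is an integral over $Z_{n+1}$,
  and so each $v_n$ is bounded and $n$-symmetric.
  Let $A_n:=\{v_n=n^{-\gamma}\}$,
  and let $\sigma\le N$ be the first $n$ for which $A_n$ happens.
  The process $V_n:=S_n^\gamma v_n$ is a supermartingale dominating $(S_n/n)^\gamma$.
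  Stopped at $\sigma$ it is a martingale, and $V_\sigma=(S_\sigma/\sigma)^\gamma$.
  Hence
  \[
    \E\bigl((S_\tau/\tau)^\gamma\bigr)\le\E V_1=\E(X^\gamma),
    \quad\text{where }X:=S_\sigma/\sigma.
  \]

  Next we change the clock.
  Set $t_n:=\P(A_n)/n$, $T_n:=t_1+\dots+t_n$, $T_0:=0$, and
  \[
    \xi:=T_{\sigma-1}+\Theta t_\sigma,
  \]
  where $\Theta$ is uniform on $[0,1]$ and independent of the observations.
  Any $s\in[0,T_N)$ can be written as $T_{n-1}+\theta t_n$ with $t_n>0$ and $\theta\in[0,1)$.
  By Lemma~\ref{lem:SA},
  \begin{align*}
    \P(\xi>s)
    &\le\P(\sigma>n)+(1-\theta)\P(\sigma=n)\\
    &=\E\Bigl((1-\theta1_{A_n})\prod_{k<n}(1-1_{A_k})\Bigr)
    \le\e^{-s}.
  \end{align*}
  For $s\ge T_N$ the left-hand side is 0.
  Therefore, $\E\e^{\gamma\xi}\le1/(1-\gamma)=1/\kappa$.

  On the other hand, \eqref{eq:batch} gives
  $\E(X1_{\{\sigma=n\}})\le\E(S_n1_{A_n})/n\le t_n$, and so
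  \[
    \E(X\e^{-\kappa\xi})
    \le\sum_{n=1}^Nt_n\int_0^1\e^{-\kappa(T_{n-1}+\theta t_n)}\dd\theta
    =\int_0^{T_N}\e^{-\kappa s}\dd s\le\frac1\kappa.
  \]
  H\"older's inequality completes the proof:
  \[
    \E(X^\gamma)
    =\E\left((X\e^{-\kappa\xi})^\gamma(\e^{\gamma\xi})^\kappa\right)
    \le(1/\kappa)^\gamma(1/\kappa)^\kappa=1/\kappa.
    \qedhere
  \]
\end{proof}

Since e-processes can be averaged, there is no need to choose $\kappa$.
Integrating over $\kappa\in(0,1)$ gives the e-process
$(x-1-\ln x)/\ln^2x$, where $x:=S_n/n$.
After calibration we can also average over different e-predictors.

The counterpart of Ville's inequality concerns
\[
  \Psi(c):=\sup\P(\exists n\ge1:S_n\ge cn),
\]
the supremum being over all observation spaces, exchangeable distributions,
and conformal e-pseudomartingales.

\begin{proposition}\label{prop:maximal}
  For all $c\ge\e$, $\Psi(c)\le\e(\ln c)/c$.
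  As $c\to\infty$,
  \begin{equation}\label{eq:asymptotic}
    \Psi(c)\le(1+o(1))\frac{\ln c}{c}.
  \end{equation}
\end{proposition}

The first statement is trivial for $c=\e$.
For $c>\e$ it follows from Markov's inequality
and \eqref{eq:stopping} with $\kappa:=1/\ln c$ and $\tau$ the first crossing time.
For example, rejecting exchangeability as soon as $S_n\ge2100\,n$
is a test at level $1\%$, whatever the e-predictor.
Removing the factor $\e$ takes a further argument,
because the first crossing time depends on the order of the observations.

Proposition~\ref{prop:maximal} implies that $S_n/n$ is bounded almost surely,
and in fact more is true.

\begin{proposition}\label{prop:SLLN}
  Every conformal e-pseudomartingale satisfies $S_n/n\to0$ a.s.
\end{proposition}

The proofs of \eqref{eq:asymptotic} and Proposition~\ref{prop:SLLN}
are in Appendix~\ref{app:validity}.

\section{Linear boundaries: optimality}
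\label{sec:optimality}

In the counterexample of \cite[Proposition~2]{VNG},
the e-predictor waits for a rare observation and has $S_n=n$ when it arrives.
This might suggest that $S_n/n$ satisfies Ville's inequality itself.
It does not: the logarithm in Proposition~\ref{prop:maximal} is needed.

\begin{proposition}\label{prop:sharp}
  For no $\kappa\in(0,1)$ can the constant $1/\kappa$ in \eqref{eq:stopping} be decreased.
  Besides, $\Psi(c)\ge(\ln c)/c$ for all $c>1$, and so
  \[
    \Psi(c)\sim\frac{\ln c}{c}\quad\text{as }c\to\infty.
  \]
\end{proposition}

The construction, given in Appendix~\ref{app:optimality},
repeats the wait for a rare observation many times.
After an unsuccessful wait,
the e-predictor bets retrospectively on the wait having been unsuccessful.
Conformal e-predictors can place this bet at fair odds,
and so each wait starts with more capital than the previous one.

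The rate in Proposition~\ref{prop:SLLN} cannot be improved either,
even for a fixed distribution.

\begin{proposition}\label{prop:rate}
  Let the observations be IID with a distribution $Q$ that is not concentrated on a finite set,
  and let $a_n>0$ satisfy $a_n=o(n)$.
  Some conformal e-pseudomartingale has $\limsup_nS_n/a_n=\infty$ a.s.
\end{proposition}

\begin{proof}
  Set $N_0:=0$.
  For $j=1,2,\dots$, choose in turn
  $K_j>N_{j-1}$ such that $2^{-N_{j-1}-1}n\ge ja_n$ for all $n>K_j$,
  a set $D_j$ with $0<Q(D_j)\le2^{-j}/K_j$,
  and $N_j>K_j$ with $(1-Q(D_j))^{N_j}\le2^{-j}$.
  For $N_{j-1}<n\le N_j$, let $m$ be the number of $Z_1,\dots,Z_n$ in $D_j$.
  Set $E_n:=1$ if $m=0$, and otherwise
  \[
    E_n:=\frac12+\frac{n}{2m}1_{\{Z_n\in D_j\}}.
  \]
  These are conformal e-variables, all at least $1/2$.
  With probability at least $1-2^{1-j}$,
  the first visit to $D_j$ happens at a step $n\in(K_j,N_j]$,
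  and then $S_n\ge2^{-N_{j-1}}n/2\ge ja_n$.
  It remains to apply the Borel--Cantelli lemma.
\end{proof}

\section{Normalized likelihood ratios}
\label{sec:LR}

The experiments in \cite{VNG,VNG2} use the conformal e-variables
\begin{equation}\label{eq:LR}
  E_n:=\frac{nL_n}{L_1+\dots+L_n},
\end{equation}
where $L_n:=L(Z_n)$ and $L$ is the likelihood ratio of two postulated distributions.
In this case the boundary does not have to rise at all.
We do not assume that either postulated distribution generates the data,
and $L$ can be any measurable function.

\begin{proposition}\label{prop:LR}
  Suppose $0<a\le L\le b<\infty$, let $S$ be built from \eqref{eq:LR},
  and set $S^*:=\sup_nS_n$.
  For all $c\ge1$,
  \begin{equation}\label{eq:Ville}
    \E\ln^+\frac{S^*}{c}\le\frac{b}{a}\cdot\frac1c
    \qquad\text{and}\qquad
    \P(S^*\ge c)\le\frac{\e b}{a}\cdot\frac1c.
  \end{equation}
\end{proposition}

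For the Bernoulli and Cauchy experiments of \cite[Sect.~6]{VNG},
$b/a$ is $1.5$ and $1/0.49$, respectively.
The probability of ever reaching $c$ under exchangeability
is thus at most $4.1/c$ in the former and $5.6/c$ in the latter.

The factor $\e b/a$ cannot be replaced by anything below $b/a$.
Indeed, let the $L_n$ be IID, equal to $b$ with a tiny probability and to $a$ otherwise.
At the first step $n$ with $L_n=b$, which is large with high probability,
$S_n=nb/((n-1)a+b)$ is close to $b/a$.

Proposition~\ref{prop:LR} depends on the form of \eqref{eq:LR},
and not just on the e-values being bounded.

\begin{proposition}\label{prop:coin}
  Let the observations be tosses of a fair coin, and let $\epsilon>0$.
  There is a conformal e-predictor with values in $[1-\epsilon,1+\epsilon]$
  for which $\sup_nS_n=\infty$ a.s.
\end{proposition}

This also strengthens \cite[Proposition~2]{VNG},
where the e-predictor is unbounded and the coin's bias depends on the level to be reached.
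Both propositions are proved in Appendix~\ref{app:LR}.

\section{Conclusion}
\label{sec:conclusion}

Conformal e-pseudomartingales can be monitored online, at a price that is now known.
In general, $S_n$ has to be divided by $n$ and then calibrated.
For normalized bounded likelihood ratios,
it is enough to raise the threshold by a constant factor.

The following questions remain open.
\begin{itemize}
\item
  What is $\Psi(c)$ for a given $c$?
  For $c\ge\e$ we know it only to within a factor of $\e$.
\item
  Can the factor $\e$ be removed from \eqref{eq:Ville}?
\item
  What is the fastest growth of $S_n$ for a fair coin?
  Proposition~\ref{prop:rate} does not apply,
  and Propositions~\ref{prop:SLLN} and~\ref{prop:coin} leave a wide gap.
\item
  Does \eqref{eq:stopping} hold for finite exchangeable sequences
  that cannot be extended to infinite ones?
\end{itemize}

\appendix
\section{Proofs for Sect.~\ref{sec:validity}}
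\label{app:validity}

\subsection*{Proof of Lemma~\ref{lem:SA}}

As in Spitzer's combinatorial lemma \cite{Spitzer},
we compare the initial segments of a permutation with its cycles.
Let $g$ map the non-empty subsets of $[n]:=\{1,\dots,n\}$ to $[0,1]$.
We claim that
\begin{equation}\label{eq:cycles}
  \sum_\pi\prod_{k=1}^ng(\{\pi(1),\dots,\pi(k)\})
  \le
  \sum_\pi\prod_{C\text{ a cycle of }\pi}g(C),
\end{equation}
where $\pi$ ranges over the permutations of $[n]$ and cycles are regarded as sets.
Both sides are affine in each value $g(C)$, and so we may assume $g\in\{0,1\}$.
Call $C$ \emph{good} if $g(C)=1$ and \emph{bad} otherwise.

We use the easy half of the Poincar\'e--Birkhoff--Witt theorem (see \cite{Reutenauer}).
Let $x_1,\dots,x_n$ be non-commuting variables,
and let $W$ be the real vector space whose basis consists of the words $x_{\pi(1)}\cdots x_{\pi(n)}$.
For non-empty $C\subseteq[n]$, let $\mathfrak{L}_C$ be the span of the iterated commutators
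in which each $x_i$, $i\in C$, occurs once and no other variable occurs;
$\mathfrak{L}_{\{i\}}$ is spanned by $x_i$.
By antisymmetry and the Jacobi identity, $\mathfrak{L}_C$ is spanned by the commutators
$[\dots[[x_{i_1},x_{i_2}],x_{i_3}],\dots]$ with $i_1=\min C$.
Hence $\dim\mathfrak{L}_C\le(|C|-1)!$.

Order the non-empty subsets of $[n]$ linearly, all bad sets preceding all good ones.
Consider the products $y_1\cdots y_r$ with $y_i\in\mathfrak{L}_{C_i}$,
where $C_1,\dots,C_r$ partition $[n]$,
and call such a product \emph{sorted} if $C_1<\dots<C_r$.
Swapping two adjacent factors changes a product by a product with $r-1$ factors,
since $[\mathfrak{L}_C,\mathfrak{L}_D]\subseteq\mathfrak{L}_{C\cup D}$.
By induction in $r$, every product is a linear combination of sorted ones.
The words are products, and so the sorted products span $W$.

Let $\Pi$ be the projection of $W$ that sends a word to 0
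if one of its initial sets $\{\pi(1),\dots,\pi(k)\}$ is bad, and fixes the other words.
Its rank is the left-hand side of \eqref{eq:cycles}.
If a sorted product involves a bad set, then $C_1$ is bad.
Every word in the expansion of this product has $C_1$ as an initial set,
and so $\Pi$ sends the product to 0.
The rank of $\Pi$ is therefore at most
$\sum\prod_i(|C_i|-1)!$, the sum being over the partitions of $[n]$ into good sets.
This is the right-hand side of \eqref{eq:cycles}.

Now set $G_k:=0$ for $k>N$, $q_k:=1-\E G_k$, and $m_n:=\E\prod_{k\le n}(1-G_k)$,
so that $m_n\ge m_N$ for all $n\ge0$.
Apply \eqref{eq:cycles} with $g(C)$ equal to $1-G_{|C|}$ evaluated at $(Z_i)_{i\in C}$.
Different cycles involve independent observations,
and so taking expectations gives $n!\,m_n\le\sum_\pi\prod_Cq_{|C|}$.
By the exponential formula for cycles, for $x\in(0,1)$,
\[
  \frac{m_N}{1-x}\le\sum_{n\ge0}m_nx^n
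  \le\exp\left(\sum_{k\ge1}\frac{q_kx^k}{k}\right)
  =\frac1{1-x}\exp\left(-\sum_{k=1}^N\frac{x^k\,\E G_k}{k}\right).
\]
Multiply by $1-x$ and let $x\uparrow1$.

\subsection*{Proof of \eqref{eq:asymptotic}}

Let the observations be IID, let $c\ge\e$, and let $\tau:=\min\{n\ge1:S_n\ge cn\}$.
We replace $\tau$ by the $n$-symmetric variables
\[
  w_n:=\av{S_n1_{\{\tau=n\}}}_n,
  \qquad
  \rho_n:=\av{S_n1_{\{\tau\le n\}}}_n,
\]
with $\rho_0:=0$.
By \eqref{eq:batch} they lie in $[0,1]$.
Set $\Lambda_n:=w_1+\dots+w_n$ and $T_n:=\sum_{k\le n}\E w_k/k$.
Since $S_n\ge cn$ when $\tau=n$,
\begin{equation}\label{eq:early}
  \P(\tau\le n)\le T_n/c.
\end{equation}

To show that $\Lambda_\tau$ is rarely large,
we build a second pseudomartingale that profits from it
(the device is in the spirit of Khas'minskii's lemma \cite{Khas}).
By \eqref{eq:tower}, $\rho_n=w_n+\av{E_n\rho_{n-1}}_n$.
As $1+\rho_n\le2$,
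\[
  \av{E_n(1+\rho_{n-1})}_n\le1+\rho_n-w_n\le(1+\rho_n)\e^{-w_n/2}.
\]
Therefore,
\[
  E'_n:=E_n\frac{1+\rho_{n-1}}{1+\rho_n}\e^{w_n/2}
\]
are conformal e-variables.
Their product is $S'_n=S_n\e^{\Lambda_n/2}/(1+\rho_n)\ge S_n\e^{\Lambda_n/2}/2$.
For $j\ge2$, the first statement of Proposition~\ref{prop:maximal} gives
\begin{equation}\label{eq:large}
  \P(\tau<\infty,\ \Lambda_\tau>j)
  \le\Psi(c\e^{j/2}/2)
  \le2\e^{1-j/2}\,\frac{\ln c+j/2}{c}.
\end{equation}

Fix $\delta\in(0,1)$ and set $T:=(\ln c)/(1-\delta)$.
If $T_n<T$ for all $n$, then $\P(\tau<\infty)\le T/c$ by \eqref{eq:early}.
Otherwise, let $N$ be the first index with $T_N\ge T$.
Then $T_N\le T+1$, and so $\P(\tau\le N)\le(T+1)/c$.
By convexity, $\delta^w\le1-(1-\delta)w$ for $w\in[0,1]$.
Lemma~\ref{lem:SA} with $G_n:=(1-\delta)w_n$ now yields
\[
  \P(N<\tau<\infty,\ \Lambda_\tau\le j)
  \le\P(\Lambda_N\le j)
  \le\delta^{-j}\,\E\delta^{\Lambda_N}
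  \le\delta^{-j}\e^{-(1-\delta)T_N}
  \le\frac{\delta^{-j}}{c}.
\]
Together with \eqref{eq:large}, this gives in both cases
\[
  c\,\P(\tau<\infty)
  \le\frac{\ln c}{1-\delta}+1+\delta^{-j}+2\e^{1-j/2}(\ln c+j/2).
\]
The right-hand side depends on neither $S$ nor the distribution,
and so it bounds $c\Psi(c)$.
Divide by $\ln c$ and let $c\to\infty$; then let $j\to\infty$ and $\delta\to0$.

\subsection*{Proof of Proposition~\ref{prop:SLLN}}

Fix $\epsilon>0$, $c\ge\e$, and integers $M>K\ge1$.
Let $B$ be the event that $S_n\ge\epsilon n$ infinitely often.
Let $B_M$ be the event that $B$ happens and $S_k\ge\epsilon k$ for some $k\in[K,M]$.
Then $B_M\uparrow B$ as $M\to\infty$.

We discard two events.
The first is $S_M\ge c$, whose probability is at most $1/c$.
The second is that $E_{M+1}\cdots E_n\ge cn$ for some $n>M$.
Its probability is at most $\Psi(c)$,
since replacing $E_1,\dots,E_M$ by 1 again gives conformal e-variables.
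On the rest of $B_M$ we have $\epsilon/c\le S_M<c$.

By \cite[Proposition~1]{VNG},
the products $R_k:=E_{k+1}\cdots E_M$, taken in the order $k=M,\dots,0$,
form a nonnegative supermartingale.
On the rest of $B_M$ it falls to $R_k=S_M/S_k\le c/(\epsilon K)$ for some $k$,
and ends at $R_0=S_M\ge\epsilon/c$.
By optional stopping and Markov's inequality,
this has probability at most $c^2/(\epsilon^2K)$.
Letting $M\to\infty$,
\[
  \P(B)\le\frac1c+\Psi(c)+\frac{c^2}{\epsilon^2K}.
\]
Now let $K\to\infty$ and then $c\to\infty$.

\section{Proof for Sect.~\ref{sec:optimality}}
\label{app:optimality}

Here we prove Proposition~\ref{prop:sharp}.
Let $Z_n=(Y_n,U_n)$ be IID and uniform on $[0,1)^2$,
and set $H_n:=(U_1+\dots+U_n)\bmod1$.
Each $H_n$ is $n$-symmetric,
and the pairs $(Y_n,H_n)$ are again IID and uniform.

\subsection*{One round}

A \emph{round} occupies the steps $K+1,\dots,M$.
It has parameters $r\in(0,1)$, $\eta\in(0,1]$, and an integer $N\in(K,M)$.
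Define $\delta$ by $(1-\delta)^{N-K}=r$,
and call $Z_i$ \emph{rare} (in this round) if $Y_i<\delta$.

At a step $n\in(K,N]$ we mark the following observations among $Z_1,\dots,Z_n$:
\begin{itemize}
\item all of them, if none is rare;
\item the rare ones, if there is a rare one and $H_n<\eta$;
\item those $Z_i$ for which $(H_n-U_i)\bmod1<\eta$,
  if there is a rare one and $H_n\ge\eta$.
\end{itemize}
If $Z_n$ is marked, $E_n$ is $n$ divided by the number of marked observations;
otherwise, $E_n:=0$.
The marking does not depend on the order, and so $E_n$ is a conformal e-variable.

For $n\ge N$, let $u_n$ be the fraction of the $N$-element subsets of $[n]$
that index no rare observation.
This variable is $n$-symmetric, and $\av{u_{n-1}}_n=u_n$ for $n>N$.
At a step $n\in(N,M]$ we can thus use the conformal e-variable $E_n:=u_{n-1}/u_n$,
with $0/0:=0$.
This is the retrospective bet.

Let $\nu$ be the first $n>K$ for which $Z_n$ is rare.
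The round is a \emph{miss} if $\nu>N$.
It is a \emph{hit} if $\nu\le N$, $H_\nu<\eta$,
and, in the case $\eta<1$, also $H_{\nu+1}\ge\eta$.
These two disjoint events are determined by $(Y_n,H_n)$, $K<n\le M$.
Their probabilities are $r$ and $(1-r)\phi(\eta)$, respectively,
where $\phi(1):=1$ and $\phi(\eta):=\eta(1-\eta)$ for $\eta<1$.
The \emph{time} of a hit is $\nu$ if $\eta=1$, and $\nu+1$ otherwise.

Given $K$, $r$, $\eta$, and $\epsilon\in(0,1)$,
we can choose $N$ and then $M$ so that,
outside an event of probability at most $\epsilon$,
\begin{align}
  E_{K+1}\cdots E_n&\ge(1-\epsilon)n/\eta
  &&\text{for a hit at time $n$},\label{eq:hit}\\
  E_{K+1}\cdots E_M&\ge(1-\epsilon)/r
  &&\text{for a miss}.\label{eq:miss}
\end{align}
Indeed, $\delta=O(1/N)$ as $N\to\infty$.
With probability tending to 1, therefore,
$\nu\ne N$ and no $Z_i$ with $i\le\sqrt N$ is rare; for large $N$ this includes all $i\le K$.
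By the Glivenko--Cantelli theorem, also with probability tending to 1,
for all $n\ge\sqrt N$ each arc of length $\eta$ of the circle $[0,1)$
contains at most $(1+\epsilon/2)\eta n$ of the points $U_1,\dots,U_n$.
Suppose all this holds.

For a hit, $E_n=1$ when $K<n<\nu$, and $E_\nu=\nu$.
If $\eta<1$, then $Z_{\nu+1}$ is marked at step $\nu+1$,
because $(H_{\nu+1}-U_{\nu+1})\bmod1=H_\nu$.
Hence $E_{\nu+1}\ge1/((1+\epsilon/2)\eta)$.
This gives \eqref{eq:hit} for large $N$.

For a miss, $E_n=1$ when $K<n\le N$.
Besides, $u_N=1$ and all later $u_n$ are positive,
so that the product in \eqref{eq:miss} equals $1/u_M$.
By the law of large numbers, $u_M\to(1-\delta)^N\le r$ a.s.\ as $M\to\infty$.
This gives \eqref{eq:miss}.

\subsection*{Many rounds}

Starting from $K=0$, play consecutive rounds $j=0,\dots,J-1$
with common $r$ and $\epsilon$ and with $\eta=\eta_j$;
afterwards set $E_n:=1$.
The outcomes of the rounds are independent.
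Let $D_j$ be the event that round $j$ is a hit and all earlier rounds are misses.
These events are disjoint, and
\[
  \P(D_j)=r^j(1-r)\phi(\eta_j).
\]
Outside an event of probability at most $J\epsilon$,
on $D_j$ we have
\[
  S_n/n\ge(1-\epsilon)^Jr^{-j}/\eta_j
\]
at the time $n$ of the hit.

For the first statement of Proposition~\ref{prop:sharp},
take all $\eta_j:=1$ and stop at the first hit.
Letting $\epsilon\to0$ and then $J\to\infty$,
we see that the best constant in \eqref{eq:stopping} is at least
\[
  \sum_{j\ge0}r^j(1-r)r^{-j(1-\kappa)}=\frac{1-r}{1-r^\kappa}.
\]
This tends to $1/\kappa$ as $r\uparrow1$.

For the second statement, fix $d>c$ and a positive integer $I$.
Take $r:=d^{-1/I}$ and $\eta_j:=\min(1,r^{-j}/d)$,
so that $r^{-j}/\eta_j\ge d$ for all $j$.
Letting $\epsilon\to0$ and then $J\to\infty$ gives
\[
  \Psi(c)\ge\sum_{j\ge0}r^j(1-r)\phi(\eta_j)
  =\frac{1-r}{d}\sum_{j=0}^{I-1}\left(1-d^{j/I-1}\right)+\frac1d.
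\]
As $I\to\infty$, $I(1-r)\to\ln d$, and the right-hand side tends to
\[
  \frac{\ln d}{d}\int_0^1(1-d^{x-1})\dd x+\frac1d=\frac{\ln d}{d}+\frac1{d^2}.
\]
It remains to let $d\downarrow c$.

\section{Proofs for Sect.~\ref{sec:LR}}
\label{app:LR}

\subsection*{Proof of Proposition~\ref{prop:LR}}

For a sequence $x=(x_1,\dots,x_n)$ of positive numbers, set
\[
  s(x):=n!\prod_{k=1}^n\frac{x_k}{x_1+\dots+x_k},
  \qquad
  F(x):=\min\Bigl\{1,\;\min_{u}\frac{c}{s(u)}\Bigr\},
\]
where $u$ ranges over the prefixes of $x$, including $x$ itself.
Both functions equal 1 on the empty sequence,
and $S_n=s(L_1,\dots,L_n)$.

The number $s(x)/n!$ is the probability
that independent exponential variables with rates $x_1,\dots,x_n$ form a decreasing sequence.
(This is the Plackett--Luce model \cite{Luce,Plackett}.)
Fix $y>0$, and let $x^{(j)}$ be $x$ with $y$ inserted after the first $j$ terms.
Adding one more exponential variable, with rate $y$, shows that
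\begin{equation}\label{eq:insertion}
  \sum_{j=0}^ns(x^{(j)})=(n+1)s(x).
\end{equation}
The main step is the inequality
\begin{equation}\label{eq:insertion-F}
  \sum_{j=0}^ns(x^{(j)})F(x^{(j)})\le(n+1)s(x)F(x).
\end{equation}
If $F(x)=1$, it is immediate from \eqref{eq:insertion}.
Otherwise, $F(x)=c/s(u)$ for a prefix $u$, say of length $k$.
For $j>k$, $u$ is a prefix of $x^{(j)}$, and so $F(x^{(j)})\le F(x)$.
For $j\le k$, $u^{(j)}$ is a prefix of $x^{(j)}$,
and $s(x^{(j)})=R\,s(u^{(j)})$ with a factor $R$ that does not depend on $j$.
Using $F(x^{(j)})\le c/s(u^{(j)})$ and then \eqref{eq:insertion} for $u$,
\[
  \sum_{j=0}^ks(x^{(j)})F(x^{(j)})
  \le(k+1)cR
  =F(x)R\,(k+1)s(u)
  =F(x)\sum_{j=0}^ks(x^{(j)}).
\]
Adding the terms with $j>k$ and using \eqref{eq:insertion} for $x$ proves \eqref{eq:insertion-F}.

Set $M_n:=\max(c,S_0,\dots,S_n)$, $F_n:=F(L_1,\dots,L_n)=c/M_n$,
and $h_n:=\av{S_nF_n}_n$, with $h_0=1$.
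Take $y:=L_{n+1}$ in \eqref{eq:insertion-F}
and average over the orderings $x$ of $L_1,\dots,L_n$.
This gives $h_{n+1}\le h_n$ for every sequence of observations.
By \eqref{eq:tower}, $\av{E_n}_n=1$, and $E_n\le b/a$,
\[
  \E\bigl(S_n(F_{n-1}-F_n)\bigr)
  =\E\bigl(E_n(h_{n-1}-h_n)\bigr)
  \le\frac ba\,\E(h_{n-1}-h_n).
\]
If $F_n\ne F_{n-1}$, then $S_n=M_n$.
In all cases, therefore,
\[
  S_n(F_{n-1}-F_n)=c\left(\frac{M_n}{M_{n-1}}-1\right)\ge c\ln\frac{M_n}{M_{n-1}}.
\]
Summing over $n$ and using $M_0=c$ gives the first inequality in \eqref{eq:Ville}.
The second is trivial for $c<\e$.
For $c\ge\e$ it follows from the first, with $c/\e$ in place of $c$, by Markov's inequality.

\subsection*{Proof of Proposition~\ref{prop:coin}}

Let $Z_n=\pm1$, and fix an integer $d\ge\max(2,1/\epsilon)$.
We define the e-predictor in stages, with all values in $[1-1/d,1+1/d]$.
A stage occupies the steps $K+1,\dots,M$
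and has integer parameters $m>\ell>d$ with $K<8\ell m<M$.
Set $X_n:=m-(Z_1+\dots+Z_n)$ and
\[
  E_n:=
  \begin{cases}
    \sqrt{\min(X_{n-1},\ell)/\min(X_n,\ell)} & \text{if $n>8\ell m$ and $X_n\ge d$}\\
    1 & \text{otherwise}.
  \end{cases}
\]
These values lie in the required interval.

The condition $\av{E_n}_n\le1$ is obvious unless $n>8\ell m$ and $d\le X_n<\ell$.
In that case set $u:=1/X_n$ and $\mu:=(Z_1+\dots+Z_n)/n$.
Then $0<\mu\le m/n\le u/8$, and
\[
  \av{E_n}_n=\frac{1+\mu}{2}\sqrt{1+u}+\frac{1-\mu}{2}\sqrt{1-u}
  \le1-\frac{u^2}{8}+\mu u\le1.
\]

For a fixed $\ell$, Chebyshev's inequality gives $\P(X_{8\ell m}\ge\ell)\to1$ as $m\to\infty$.
On this event, by recurrence, there is almost surely a first step $n>8\ell m$ with $X_n=d$.
If $n\le M$, the product telescopes:
\[
  S_n=S_K\sqrt{\ell/d}\ge2^{-K}\sqrt{\ell/d}.
\]
At the $j$th stage, choose $\ell$ to make the right-hand side at least $j$.
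Then choose $m$ and $M$ so that all this happens with probability at least $1-2^{-j}$.
By the Borel--Cantelli lemma, $\sup_nS_n=\infty$ a.s.

\end{document}
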